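# NONLINEAR SMOOTHERS AND THE ORDER OF BACKFITTING

Claude

*Autonomous unpublished manuscript*

Buja, Hastie and Tibshirani proved that cyclic backfitting converges when the $p$ smoothers of an additive model are symmetric matrices with eigenvalues in $[0,1]$. We show that linearity and symmetry can be dropped, and negative eigenvalues admitted, by changing only the order in which the covariates are visited. We consider smoothers with an index $a_j\ge0$, which limits how negative the inner product between changes in fit and in residual can be, and which is zero for the classical smoothers. If the order is an irreducible reversible Markov chain, each $a_j$ is below the resistance curvature of the chain at $j$, and the normal equations have a solution, then backfitting converges almost surely to a solution. Conversely, given positive $b_j$ with sum 1, an irreducible Markov order succeeds for all smoothers with indices $a_j<b_j$ only if it is reversible with curvatures $b_j$. A single deterministic order succeeds for all linear smoothers with indices $a_j$ if and only if $\max a_j<1/2$ and $\sum a_j<1$. For $p\ge3$, cyclic sweeps, forward–backward sweeps and (in expectation) random permutations can diverge even when all indices are zero.

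*Key words and phrases.* Additive model, backfitting, Gauss–Seidel algorithm, nonlinear smoother, reversible Markov chain, effective resistance.

## 1. Introduction.

Suppose that a response $\mathbf y\in\mathbb R^n$ is to be described by a sum $\mathbf f_1+\cdots+\mathbf f_p$ of effects of $p\ge2$ covariates, and that a smoother $S_j:\mathbb R^n\to\mathbb R^n$ is available for the $j$th covariate. The additive fit is defined by the *normal equations*

$$\mathbf f_j=S_j\Big(\mathbf y-\sum_{k\ne j}\mathbf f_k\Big),\qquad j=1,\dots,p. \tag{1}$$

*Backfitting* starts from some $\mathbf f^0$ and follows a *visiting order* $j_1,j_2,\dots$. At step $m$ it replaces component $j_m$ by the right side of (1), producing $\mathbf f^m$. The usual order is the cycle $1,\dots,p,1,\dots,p,\dots$.

Buja, Hastie and Tibshirani (1989), henceforth BHT, proved that cyclic backfitting converges to a solution of (1) if the $S_j$ are symmetric matrices with eigenvalues in $[0,1]$ (their Theorem 9). For $p=2$ they allowed eigenvalues in $(-1,1]$ (their Theorem 10). They asked whether their results extend to nonlinear smoothers.

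Their proof rests on a penalized least-squares criterion that every step decreases. The same is true of later work by Ansley and Kohn (1994) and of the extensions to convex penalties [Tseng (2001), Mammen and Yu (2007)], for which backfitting is dual to Dykstra's algorithm [Tibshirani (2017)]. It is also true of the analyses of coordinate descent in independent or Markov order by Shalev-Shwartz and Zhang (2013) and Sun, Sun, Xu and Yin (2020). An asymmetric smoother has no such criterion.

Without a criterion, most is known for $p=2$. Opsomer and Ruppert (1997) and Xia (2009) treat local polynomial and kernel smoothers, and Bauschke and Combettes (2008) treat arbitrary firmly nonexpansive maps. For larger $p$, Opsomer (2000) imposes norm conditions on the smoother matrices. Other results change the update. Mammen, Linton and Nielsen (1999) replace the equations, Combettes (2009) averages parallel updates, and the random block forward–backward method of Combettes and Pesquet (2015) needs a step below $2/p$ where backfitting takes step 1.

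We keep the update and change the order. For $p\ge3$ some change is unavoidable for our class of smoothers (Proposition 7). In place of a criterion we use the electrical energy of the errors in a network defined by the order. For independent draws this is essentially the Lyapunov function used for convex penalties by Defazio (2016) and Condat and Richtárik (2023), and the case of independent draws and index zero is close to their work. To our knowledge the curvature condition for Markov orders, its converse and the exact range of admissible indices are new.

Section 2 defines the class of smoothers and Section 3 treats the normal equations. Section 4 proves convergence, Section 5 proves the converse results and Section 6 lists open questions.

*Notation.* We write $\mathbf f=(\mathbf f_1,\dots,\mathbf f_p)$, and a subscript $+$ denotes a sum over covariates, as in $\mathbf f_+$ and $a_+$. Norms and inner products of vectors are Euclidean, and $R_j=I-S_j$ is the residual map. The vector of ones is $\mathbf 1$, and $Z=\{\xi\in\mathbb R^p:\xi_+=0\}$. For a random order, $\mathscr F_m$ is the $\sigma$-field generated by $j_1,\dots,j_m$.

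## 2. The index of a smoother.

2.1. *Definition.* Let $0\le a<1$. A map $S:\mathbb R^n\to\mathbb R^n$, with $R=I-S$, *has index* $a$ if for all $\mathbf u,\mathbf v$

$$\langle S\mathbf u-S\mathbf v,\;R\mathbf u-R\mathbf v\rangle\ge-a\|R\mathbf u-R\mathbf v\|^2. \tag{2}$$

Any larger number below 1 is then also an index. Writing $\Delta S=S\mathbf u-S\mathbf v$ and $\Delta R=R\mathbf u-R\mathbf v$, condition (2) is equivalent to each of

$$\langle\mathbf u-\mathbf v,\Delta R\rangle\ge(1-a)\|\Delta R\|^2,\qquad \|\Delta S\|^2+(1-2a)\|\Delta R\|^2\le\|\mathbf u-\mathbf v\|^2. \tag{3}$$

Hence $S$ is continuous, and it is nonexpansive if $a\le1/2$. The classes themselves are familiar: index 0 means firmly nonexpansive, and index $a<1/2$ means averaged with constant $1/(2-2a)$ [Bauschke and Combettes (2017), Chapter 4]. A matrix $S$ has index $a$ iff the spectral norm of $2(1-a)S-(1-2a)I$ is at most 1.

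2.2. *Examples.*

EXAMPLE 1. *Symmetric smoothers.* For $c\ge0$, a symmetric matrix has index $c/(1+c)$ iff its eigenvalues lie in $[-c,1]$. Thus all smoothers in Theorem 9 of BHT have index 0. A wide running mean that wraps around at the ends has smallest eigenvalue near $-0.217$, and so an index near $0.178$.

EXAMPLE 2. *Convex penalties.* If $S\mathbf u$ minimizes $\|\mathbf u-\mathbf f\|^2+J(\mathbf f)$ for a closed proper convex $J$, then $S$ has index 0. This covers isotonic regression and trend filtering.

EXAMPLE 3. *Exponential smoothing.* Let $\hat y_i=(1-\beta)y_i+\beta\hat y_{i-1}$, with $\hat y_0=0$ and $0<\beta<1$. If $B$ is the lag matrix, then $\mathbf y-\hat{\mathbf y}=\beta(1-\beta)^{-1}(I-B)\hat{\mathbf y}$. Since $B$ has norm at most 1, this asymmetric smoother has index 0.

EXAMPLE 4. *Monotone smoothing.* Apply a cubic spline smoother and then isotonic regression, in the spirit of Friedman and Tibshirani (1984). The resulting nonlinear smoother has index $1/4$, as does any composition of two maps of index 0. To see this, apply the second form of (3) to each map and use $\|\mathbf u\|^2+\|\mathbf v\|^2\ge\frac12\|\mathbf u+\mathbf v\|^2$ on the two residual terms.

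## 3. The normal equations.

3.1. *A summary of the results.* Let $S_j$ have index $a_j$. We establish the following.

1. If $a_+<1$, the fit $\mathbf f_+$ is unique, and (1) is consistent for piecewise linear smoothers that fix $\mathbf 0$ (Theorem 1).
2. An irreducible reversible Markov order has curvatures $\kappa_j$ with $\kappa_+=1$. If $a_j<\kappa_j$ for all $j$ and (1) is consistent, backfitting converges almost surely (Theorem 3).
3. For linear smoothers with $a_j<\kappa_j$, the chain can be replaced by a fixed sequence, and convergence is geometric (Theorem 4).
4. Some order succeeds for all linear smoothers with indices $a_j$ iff $\max a_j<1/2$ and $a_+<1$ (Theorem 5).
5. For positive $b_j$ with $b_+=1$, an irreducible Markov order succeeds for all indices $a_j<b_j$ iff it is reversible and $\kappa=b$ (Theorem 6).

3.2. *Consistency and degeneracy.* In terms of the residual $\mathbf r=\mathbf y-\mathbf f_+$, the equations (1) say

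$$\mathbf f_j=S_j(\mathbf f_j+\mathbf r),\qquad\text{or equivalently}\qquad \mathbf r=R_j(\mathbf f_j+\mathbf r). \tag{4}$$

Call a smoother *piecewise linear* if $\mathbb R^n$ is a finite union of closed polyhedra on each of which it is affine. Matrices, isotonic regression, trend filtering and their compositions are of this kind. The next result does not involve the order. It extends the consistency theorem of BHT and their description of concurvity (their Theorems 2 and 5).

THEOREM 1. *Suppose that $S_j$ has index $a_j$ and $a_+<1$.*

1. *All solutions of (1) have the same sum $\mathbf f_+$.*
2. *If the $S_j$ are linear, $\mathbf g$ solves (1) with $\mathbf y=\mathbf 0$ iff $\mathbf g_+=\mathbf 0$ and $S_j\mathbf g_j=\mathbf g_j$ for all $j$.*
3. *If the $S_j$ are piecewise linear and $S_j(\mathbf 0)=\mathbf 0$, then (1) has a solution for every $\mathbf y$.*

PROOF. For two solutions, (2) and (4) give $\langle\mathbf f_j-\mathbf f_j',\mathbf r-\mathbf r'\rangle\ge-a_j\|\mathbf r-\mathbf r'\|^2$. Summing over $j$ gives $-\|\mathbf r-\mathbf r'\|^2\ge-a_+\|\mathbf r-\mathbf r'\|^2$, so $\mathbf r=\mathbf r'$. Part 2 follows from (4) by comparing $\mathbf g$ with the zero solution. Part 3 is proved in Appendix A.1. □

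## 4. Convergence of backfitting.

4.1. *Markov orders and their curvature.* A *Markov order* is an irreducible Markov chain $j_1,j_2,\dots$ on $\{1,\dots,p\}$ with an arbitrary initial distribution. Let $P$ be its transition matrix and $\pi$ its stationary distribution, and put $L=\operatorname{diag}(\pi)(I-P)$. The order is *reversible* if $L$ is symmetric.

Let $H_{ij}$ be the mean number of steps needed to reach $j$ from $i$, with $H_{ii}=0$, and let $\Omega=H+H^t$. Define

$$\kappa_i=1-\tfrac12\sum_j\pi_iP_{ij}\Omega_{ij}. \tag{5}$$

For a reversible chain, $\Omega_{ij}$ is the effective resistance between $i$ and $j$ in the network with conductances $\pi_iP_{ij}$ [Chandra, Raghavan, Ruzzo, Smolensky and Tiwari (1996)]. The number $\kappa_i$ is then the *resistance curvature* of Devriendt and Lambiotte (2022), and is at most $1/2$.

The following facts are known. See Coppersmith, Tetali and Winkler (1993) for the symmetry of hitting times, and Fiedler (2011) for (7); the identity $\kappa_+=1$ is Foster's theorem. A short proof is included in Appendix A.2.

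LEMMA 2. *For any Markov order,*

$$(PH)_{ik}=H_{ik}-1+1_{\{i=k\}}/\pi_i, \tag{6}$$

*and $\xi^t\Omega\xi<0$ for all nonzero $\xi\in Z$. The order is reversible iff $\xi^tH\xi'=\xi'^tH\xi$ for all $\xi,\xi'\in Z$. In that case*

$$L\Omega=2(\kappa\mathbf 1^t-I)\qquad\text{and}\qquad\kappa_+=1. \tag{7}$$

Three cases are worth recording.

(a) *Independent draws.* Drawing each covariate independently from $\pi$ gives a reversible order with $H_{ij}=1/\pi_j$ for $i\ne j$. Hence $\kappa_i=\frac12[1-(p-2)\pi_i]$.

(b) *Coin tossing.* Place the covariates on a circle and move one place forward or backward according to a fair coin. This order is reversible, and $\kappa_i=1/p$ by symmetry.

(c) *The cycle.* The usual order is a Markov order, but it is reversible only for $p=2$, when $\kappa_1=\kappa_2=1/2$.

4.2. *Convergence for reversible orders.* For $\mathbf d=(\mathbf d_1,\dots,\mathbf d_p)$ with $\mathbf d_+=\mathbf 0$, define the *energy*

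$$V(\mathbf d)=-\tfrac12\sum_{k,l}\Omega_{kl}\langle\mathbf d_k,\mathbf d_l\rangle .$$

By Lemma 2, applied to each of the $n$ coordinates, $V^{1/2}$ is a norm on the space of such $\mathbf d$.

Given a solution $\mathbf f^*$ of (1) with residual $\mathbf r^*$, let $\mathbf r^m=\mathbf y-\mathbf f^m_+$ and

$$\mathbf e^m=\mathbf f^m-\mathbf f^*,\qquad \boldsymbol\rho^m=\mathbf r^m-\mathbf r^*=-\mathbf e^m_+ .$$

For $m\ge1$, let $\mathbf d^m$ be $\mathbf e^m$ with $\boldsymbol\rho^m$ added to component $j_m$. Then $\mathbf d^m_+=\mathbf 0$.

THEOREM 3. *Let the order be a reversible Markov order, and let $S_j$ have index $a_j<\kappa_j$ for each $j$. Suppose that (1) has a solution $\mathbf f^*$. Then, from every $\mathbf f^0$, backfitting converges almost surely and in $L^1$ to a possibly random solution of (1). Moreover*

$$\sum_{m\ge1}E\|\mathbf f^m_+-\mathbf f^*_+\|^2\le\frac{EV(\mathbf d^1)}{2\eta},\qquad \eta=\min_j\frac{\kappa_j-a_j}{\pi_j}. \tag{8}$$

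PROOF. We first compute the expected change in energy. Fix $m\ge1$ and write $i=j_m$, $j=j_{m+1}$ and $\boldsymbol\rho=\boldsymbol\rho^m$.

Step $m+1$ changes only component $j$. So outside that component $\mathbf d^{m+1}$ agrees with $\mathbf e^m$, and its $j$th component is determined by $\mathbf d^{m+1}_+=\mathbf 0$. Therefore $\mathbf d^{m+1}$ is $\mathbf e^m$ with $\boldsymbol\rho$ added to component $j$. In other words, it arises from $\mathbf d^m$ by moving $\boldsymbol\rho$ from component $i$ to component $j$. Expanding the quadratic form gives

$$V(\mathbf d^{m+1})-V(\mathbf d^m)=\sum_l(\Omega_{il}-\Omega_{jl})\langle\boldsymbol\rho,\mathbf d^m_l\rangle+\Omega_{ij}\|\boldsymbol\rho\|^2 .$$

Now average over $j$ with weights $P_{ij}$. By (7) and $\mathbf d^m_+=\mathbf 0$, the sum averages to

$$\pi_i^{-1}\sum_l(L\Omega)_{il}\langle\boldsymbol\rho,\mathbf d^m_l\rangle=-2\pi_i^{-1}\langle\boldsymbol\rho,\mathbf d^m_i\rangle .$$

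By (5), the last term averages to $2\pi_i^{-1}(1-\kappa_i)\|\boldsymbol\rho\|^2$. Since $\mathbf d^m_i=\mathbf e^m_i+\boldsymbol\rho$, we obtain

$$E[V(\mathbf d^{m+1})\mid\mathscr F_m]=V(\mathbf d^m)-\frac{2}{\pi_i}\Big(\langle\mathbf e_i^m,\boldsymbol\rho\rangle+\kappa_i\|\boldsymbol\rho\|^2\Big). \tag{9}$$

Component $i$ has just been updated, so the $i$th equation of (4) holds for both $\mathbf f^m$ and $\mathbf f^*$. By (2), $\langle\mathbf e^m_i,\boldsymbol\rho\rangle\ge-a_i\|\boldsymbol\rho\|^2$. Hence

$$E[V(\mathbf d^{m+1})\mid\mathscr F_m]\le V(\mathbf d^m)-2\eta\|\boldsymbol\rho^m\|^2 .$$

This proves (8), and shows that almost surely $\boldsymbol\rho^m\to\mathbf 0$ and the nonnegative supermartingale $V(\mathbf d^m)$ converges.

The rest is the stochastic Fejér argument of Combettes and Pesquet (2015). Since $a_+<\kappa_+=1$, Theorem 1 shows that all solutions have the same residual $\mathbf r^*$. Replacing $\mathbf f^*$ by another solution $\mathbf f^{**}$ therefore adds the fixed vector $\mathbf f^*-\mathbf f^{**}$ to every $\mathbf d^m$. Apply the preceding conclusion to a countable dense set of solutions, and use the triangle inequality for $V^{1/2}$. We find that, almost surely, $V(\mathbf d^m)$ converges for all solutions $\mathbf f^*$ simultaneously.

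Fix a realization with this property, in which $\mathbf r^m\to\mathbf r^*$ and every covariate is visited infinitely often. The sequence $\mathbf f^m$ is bounded; let $\mathbf f^\infty$ be a cluster point. If $l$ is the time of the last visit to $j$ up to step $m$, then

$$\mathbf f_j^m=S_j(\mathbf f^m_j+\mathbf r^l),$$

and $l\to\infty$ with $m$. By continuity, $\mathbf f_j^\infty=S_j(\mathbf f_j^\infty+\mathbf r^*)$ and $\mathbf f^\infty_+=\mathbf y-\mathbf r^*$. Thus $\mathbf f^\infty$ is a solution.

Taking $\mathbf f^*=\mathbf f^\infty$, the convergent sequence $V(\mathbf d^m)$ has a subsequence tending to 0, so $\mathbf f^m\to\mathbf f^\infty$. Finally, $EV(\mathbf d^m)$ and $E\|\boldsymbol\rho^m\|^2$ are bounded for any fixed solution. So $\mathbf f^m$ is bounded in $L^2$ and converges in $L^1$. □

*Interpretation.* The residual is a load that a random walker picks up at one covariate and drops at the next. The identity (9) shows that the walk itself removes energy in proportion to the curvature, while the smoother can put energy back in proportion to its index. The total allowance $\kappa_+$ is always 1, and the order decides how it is shared.

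COROLLARY 3.1. *Suppose that the order is given by coin tossing or by uniform independent draws, that every smoother has an index below $1/p$, and that (1) is consistent. Then backfitting converges almost surely to a solution. In particular this holds, for every $\mathbf y$, for symmetric smoothers with eigenvalues in $(-1/(p-1),1]$.*

PROOF. Both orders have $\kappa_j=1/p$. For the last statement use Example 1 and Theorem 1. □

For $p=2$, coin tossing is the usual alternation, so the corollary contains the convergence statement in Theorem 10 of BHT. Unequal indices call for unequal probabilities.

COROLLARY 3.2. *Suppose that $\max a_j<1/2$, that $a_+<1$ and that (1) has a solution $\mathbf f^*$. Draw the covariates independently with probabilities*

$$\pi_j=\frac{1-2a_j}{p-2a_+}. \tag{10}$$

*Then backfitting converges almost surely to a solution, and*

$$\sum_{m\ge1}E\|\mathbf f^m_+-\mathbf f^*_+\|^2\le\frac{\sum_j\|\mathbf e_j^0\|^2/\pi_j+(p-2)\|\mathbf e^0_+\|^2}{2(1-a_+)} .$$

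PROOF. By case (a) of Section 4.1,

$$\kappa_j-a_j=\tfrac12[(1-2a_j)-(p-2)\pi_j]=\pi_j(1-a_+)>0 .$$

So $\eta=1-a_+$. For independent draws $V(\mathbf d)=\sum_j\|\mathbf d_j\|^2/\pi_j$. Also $\mathbf d^1$ is $\mathbf e^0$ with $\mathbf e^0_+$ subtracted from component $j_1$. Averaging over $j_1$ shows that $EV(\mathbf d^1)$ is the numerator above. □

Given the indices, this bound depends on $n$ and the design only through the initial error. It allows exact concurvity. As an application, three monotone smoothers as in Example 4 may be combined with any number of splines, trend filters and exponential smoothers, for any design and any response.

4.3. *A deterministic order for linear smoothers.* Call a sequence *typical* for a Markov order if every finite word occurs in it with limiting frequency equal to its probability under the stationary chain. By the ergodic theorem, almost every realization is typical. For uniform independent draws, an explicit typical sequence is obtained by listing all words of length $1,2,3,\dots$ in lexicographic order [Champernowne (1933)].

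THEOREM 4. *Fix a sequence that is typical for a reversible Markov order. Then for every $n$, all linear smoothers with indices $a_j<\kappa_j$, every $\mathbf y$ and every $\mathbf f^0$, backfitting along this sequence converges geometrically to a solution of (1).*

PROOF. A solution $\mathbf f^*$ exists by Theorem 1. The error satisfies $\mathbf e^m=T_{j_m}\mathbf e^{m-1}$, where $T_j$ is the update for $\mathbf y=\mathbf 0$. Each $T_j$ fixes every point of the space $\mathscr N$ of homogeneous solutions, and so induces a map $\bar T_j$ on $\mathbb R^{np}/\mathscr N$.

Apply the $L^1$ convergence of Theorem 3 to the stationary chain, with $\mathbf y=\mathbf 0$ and each vector of a basis as starting value. This gives $E\|\bar T_{j_k}\cdots\bar T_{j_1}\|\to0$ in operator norm. Choose $k$ so that this mean is at most $1/4$, and put

$$\varphi(i_1,\dots,i_k)=\log\big(\tfrac14+\|\bar T_{i_k}\cdots\bar T_{i_1}\|\big).$$

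By Jensen's inequality the stationary mean of $\varphi$ is at most $-\log2$.

We now use the standard subadditivity argument on the typical sequence. Cut its first $m$ terms into consecutive blocks of length $k$, in each of the $k$ possible phases. At most $2k$ terms are left over in each phase. Averaging the $k$ resulting bounds gives

$$\log\|\bar T_{j_m}\cdots\bar T_{j_1}\|\le C+\frac1k\sum_{l=1}^{m-k+1}\varphi(j_l,\dots,j_{l+k-1})\le-\frac{\log2}{k}\,m+o(m),$$

with $C$ independent of $m$. So the distance from $\mathbf e^m$ to $\mathscr N$ decays geometrically. Since $T_j-I$ vanishes on $\mathscr N$, the increments $\mathbf e^{m+1}-\mathbf e^m$ decay geometrically as well. Hence $\mathbf e^m$ converges geometrically to a point of $\mathscr N$. □

The rate depends on the smoothers, but the sequence does not. Champernowne's sequence serves all matrices with index below $1/p$, in every dimension.

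## 5. The limits of backfitting.

5.1. *The exact range of the indices.*

THEOREM 5. *Let $a_1,\dots,a_p\in[0,1)$. The following are equivalent.*

1. *There is a sequence $j_1,j_2,\dots$ along which backfitting converges to a solution of (1) for every $n$, all linear smoothers with indices $a_j$, every $\mathbf y$ and every $\mathbf f^0$.*
2. *$\max a_j<1/2$ and $a_+<1$.*

*If condition 2 fails, there is a single problem with $n=1$ and these indices on which every order fails.*

PROOF. Under condition 2, apply Theorem 4 to a sequence typical for the independent draws (10).

If $a_+\ge1$, put $b_j=a_j/a_+\le a_j$ and $S_j=-b_j/(1-b_j)$. Then $S_j=-b_jR_j$, so $S_j$ has index $b_j$. By (4), a solution has $f_j=-b_jr$, and hence $y=r+f_+=0$. There is no solution for $y\ne0$.

If $a_1\ge1/2$, say, take $S_1=-1$, which has index $1/2$. Take $S_2=1$, all other smoothers zero, $y=0$ and $\mathbf f^0=(1,-1,0,\dots,0)$. The only solution is $\mathbf 0$. The updates are $f_1\leftarrow f_2$ and $f_2\leftarrow-f_1$, so $|f_1|=|f_2|=1$ throughout. □

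5.2. *Reversibility and curvature are necessary.* In view of Theorem 5, the most that can be asked of an order is that it handle all indices $a_j<b_j$ for some $b$ with $b_+=1$. We now determine the Markov orders that do so.

THEOREM 6. *Let $b_1,\dots,b_p$ be positive with $b_+=1$. For a Markov order the following are equivalent.*

1. *Backfitting converges almost surely to a solution for every $n$, all smoothers with indices $a_j<b_j$, every $\mathbf y$ for which (1) is consistent and every $\mathbf f^0$.*
2. *The order is reversible and $\kappa=b$.*

*If condition 2 fails, there are $4\times4$ smoother matrices with indices $a_j<b_j$ and a starting value such that, with $\mathbf y=\mathbf 0$, $\|\mathbf f^m\|$ tends to infinity geometrically, almost surely.*

For the counterexample we identify $\mathbb R^4$ with the quaternions, with inner product $\operatorname{Re}(u\bar v)$ and imaginary units $\iota_1,\iota_2,\iota_3=\iota_1\iota_2$. Their failure to commute is what detects irreversibility. For a quaternion $w_j$ with $0\le\operatorname{Re}w_j<1$, let

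$$S_ju=-w_j(1-w_j)^{-1}u. \tag{11}$$

Then $R_ju=(1-w_j)^{-1}u$ and $S_ju=-w_jR_ju$, so $S_j$ has index $\operatorname{Re}w_j$. With $y=0$ and $f_k=w_kx_k$, backfitting becomes

$$x_j\leftarrow(1-w_j)^{-1}\sum_{k\ne j}w_kx_k . \tag{12}$$

Just after this update, $x_j=f_+$.

When $w=b$, the update (12) is an average. The next lemma, proved in Appendix A.3, shows that for $w$ near $b$ the $x_k$ still stay close together.

LEMMA 6.1. *There are $C,\varepsilon_0>0$, depending only on $b$, with the following property. Suppose that $|w_k-b_k|\le\varepsilon_0$ for all $k$, and put $\delta=w_+-1$. Start (12) from $x_1=\dots=x_p=1$ and follow any order. Then at all times the $x_k$ are nonzero and $|x_k-x_l|\le C|\delta||x_l|$ for all $k,l$.*

PROOF OF THEOREM 6. Condition 2 implies condition 1 by Theorem 3. Suppose that condition 2 fails.

(a) *Choice of smoothers.* For $\xi,\xi'\in Z$ put

$$v_k=b_k+\xi_k\iota_1+\xi_k'\iota_2,\qquad q=\sum_{k,l}H_{kl}v_lv_k .$$

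Then $v_+=1$. The coefficient of $\iota_1$ in $q$ is $\xi^t\Omega b$, and that of $\iota_3$ is $\xi'^tH\xi-\xi^tH\xi'$.

If the order is not reversible, Lemma 2 shows that the second coefficient can be made nonzero. If it is reversible and $\kappa\ne b$, then $L\Omega b=2(\kappa-b)\ne0$ by (7). So $\Omega b$ is not constant, and the first coefficient can be made nonzero. Both coefficients are homogeneous in $(\xi,\xi')$. We may therefore fix $\xi,\xi'$ so that $q$ is not real and $|v_k-b_k|\le\varepsilon_0/2$ for all $k$.

Since $q$ is not real, the linear functionals $\operatorname{Re}\zeta$ and $\operatorname{Re}(\zeta q^{-1})$ are linearly independent. Fix a quaternion $\zeta$ with

$$\operatorname{Re}\zeta<0<\operatorname{Re}(\zeta q^{-1}).$$

For $\varepsilon>0$ put $\delta=\varepsilon\zeta$ and $w_k=v_k+\pi_k\delta$, so that $w_+=1+\delta$. For small $\varepsilon$, the smoothers (11) have indices $\operatorname{Re}w_k\in(0,b_k)$ and Lemma 6.1 applies. Start from $f_k^0=w_k$. Below, the constants in $O(\cdot)$ do not depend on $\varepsilon$, on $m$ or on the realization.

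(b) *A linear statistic and its drift.* Put $u_k=\sum_lH_{kl}v_l$ and

$$N_j(\mathbf f)=\sum_k(H_{jk}-u_j+u_k)f_k,\qquad M_m=N_{j_m}(\mathbf f^m).$$

The coefficient of $f_j$ in $N_j$ is zero, so $M_{m+1}=N_{j_{m+1}}(\mathbf f^m)$.

Write $i=j_m$ and $x_k=x_k^m$. By (6) and $v_+=1$, we have $\sum_jP_{ij}u_j=u_i-1+v_i/\pi_i$. Using (6) once more, together with $f^m_i=w_ix_i$ and $f^m_+=x_i$, we get

$$E[M_{m+1}-M_m\mid\mathscr F_m]=\frac{f_i^m-v_if^m_+}{\pi_i}=\frac{(w_i-v_i)x_i}{\pi_i}=\delta x_i. \tag{13}$$

(c) *Growth.* For every $j$,

$$\sum_k(H_{jk}-u_j+u_k)v_k=u_j-u_j+\sum_ku_kv_k=q .$$

By Lemma 6.1, $f_k^m=(v_k+O(\varepsilon))x_i$. Hence both $M_m$ and $M_{m+1}$ have the form $(q+O(\varepsilon))x_i$, and they are nonzero for small $\varepsilon$.

Put $D_m=(M_{m+1}-M_m)M_m^{-1}$. Then $D_m=O(\varepsilon)$, and (13) gives

$$E[D_m\mid\mathscr F_m]=\delta x_iM_m^{-1}=\varepsilon\zeta q^{-1}+O(\varepsilon^2).$$

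Now $|M_{m+1}|=|1+D_m||M_m|$ and $\log|1+D|=\operatorname{Re}D+O(|D|^2)$. Therefore

$$E\big[\log|M_{m+1}|-\log|M_m|\;\big|\;\mathscr F_m\big]=\varepsilon\operatorname{Re}(\zeta q^{-1})+O(\varepsilon^2).$$

For small fixed $\varepsilon$ this exceeds a positive constant. The increments of $\log|M_m|$ are bounded, so the strong law for martingale differences gives $\liminf m^{-1}\log|M_m|>0$ almost surely. Since $|M_m|$ is at most a constant times $\|\mathbf f^m\|$, the proof is complete. □

5.3. *Sweeps.* One might hope that smoothers of index zero need no special order, or that symmetrizing or shuffling the cycle would be enough. Neither is true.

PROPOSITION 7. *Let $p\ge3$ and $\mathbf y=\mathbf 0$. For each of the following orders there are $2\times2$ smoother matrices of index 0 and a starting value for which the iterates, or in case (c) their expectations, are unbounded:*

(a) *the cycle;*

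(b) *alternating forward and backward sweeps;*

(c) *sweeps in independent uniformly random permutations.*

PROOF. Setting the other smoothers and starting components to zero reduces the problem to $p=3$. Identify $\mathbb R^2$ with $\mathbb C$. Multiplication by $s$ has index 0 iff $\operatorname{Re}(1-s)\ge|1-s|^2$. This holds for $s=(1+\sqrt{-1})/2$. It also holds for $\sigma=1-\delta$, where $\delta=\varepsilon\zeta$, $\operatorname{Re}\zeta>0$ and $\varepsilon>0$ is small.

In each case we exhibit an eigenvalue $1-\gamma\delta+o(\delta)$ of the map over one period, where $\gamma$ is a nonreal constant. Choosing $\zeta$ with $\operatorname{Re}(\gamma\zeta)<0<\operatorname{Re}\zeta$ then puts this eigenvalue outside the unit circle for small $\varepsilon$.

(a) Take $S_1=S_2=S_3=\sigma$. The nonzero eigenvalues of a cycle solve

$$\lambda^2-(3\sigma^2-\sigma^3)\lambda+\sigma^3=0 .$$

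Substitute $\lambda=1-\gamma\delta$, divide by $\delta^2$ and let $\delta\to0$. The limit is $\gamma^2-3\gamma+3=0$, whose roots are simple and nonreal.

(b) Take $(S_1,S_2,S_3)=(\sigma,s,1)$. After a visit to covariate 3 we have $f_+=0$. The next four visits $2,1,2,3$ act on $(f_1,f_2)$ by

$$T=\begin{pmatrix}\sigma&\sigma(1-s)\\ s\delta&s^2+s(1-s)\delta\end{pmatrix}.$$

At $\delta=0$ the eigenvalues are $1$ and $s^2$, and in general $\det(I-T)=(1-s)\delta$. So $\gamma=1/(1+s)$.

(c) Take $(S_1,S_2,S_3)=(\sigma,\sigma,s)$. The expected sweep commutes with exchanging covariates 1 and 2, so $(1,-1,0)$ is an eigenvector. Starting there, a sweep ends with $f_1-f_2=\sigma+\sigma^2+\sigma s\delta$ if covariate 3 is visited second, and with $f_1-f_2=\sigma+\sigma^2$ otherwise. The eigenvalue is $(\sigma+\sigma^2)/2+\sigma s\delta/6$, so $\gamma=3/2-s/6$. □

## 6. Discussion.

The main points are these.

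1. Linearity and symmetry are not needed for the backfitting update to converge. When the normal equations are consistent, indices with $\max a_j<1/2$ and $a_+<1$ suffice, provided that the covariates are drawn as in (10).
2. No order can accommodate a larger set of indices.
3. Among Markov orders, the largest classes of smoothers in the sense of Theorem 6 are handled exactly by reversible chains with the matching curvature. The usual cycle is reversible only for two covariates.

Several questions remain open here.

(i) Is there a periodic order that succeeds for all linear smoothers of index 0 when $p\ge3$? Proposition 7 excludes only the two obvious candidates.

(ii) Which Markov orders succeed for the smaller class of index 0? Reversibility with positive curvature is sufficient, but we have not shown it to be necessary for that class.

(iii) Does Theorem 4 hold for nonlinear smoothers? Our proof uses linearity.

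(iv) What can be said about smoothers that expand some vector, such as the running lines studied by BHT? Our convergence results do not cover them.

## APPENDIX

**A.1. Proof of the result in Section 3.**

PROOF OF THEOREM 1, PART 3. Let $\Phi(\mathbf f)$ be the vector of right sides in (1). We solve the damped equation $\mathbf f=\tau\Phi(\mathbf f)$ for $0<\tau<1$ and let $\tau\to1$.

Suppose first that $\mathbf f$ is such a solution. Put

$$\mathbf r=\mathbf y-\mathbf f_+,\qquad \mathbf u_j=\mathbf f_j+\mathbf r,\qquad \mathbf g_j=S_j\mathbf u_j,\qquad \varepsilon=1-\tau .$$

Then $\mathbf f_j=\tau\mathbf g_j$ and $\mathbf z_j:=R_j\mathbf u_j=\mathbf r-\varepsilon\mathbf g_j$. Since $S_j(\mathbf 0)=\mathbf 0$, condition (2) gives

$$\langle\mathbf g_j,\mathbf z_j\rangle\ge-a_j\|\mathbf z_j\|^2. \tag{14}$$

The set of $\mathbf v$ with $\langle\mathbf u_j,\mathbf u_j-\mathbf v\rangle\ge(1-a_j)\|\mathbf u_j-\mathbf v\|^2$ is convex and contains $\mathbf 0$ and $\mathbf g_j$. It therefore contains $\mathbf f_j$, which means $\langle\mathbf f_j,\mathbf r\rangle\ge-a_j\|\mathbf r\|^2$. Summing over $j$ gives $\|\mathbf r\|\le\|\mathbf y\|/(1-a_+)$.

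Next, (14) gives

$$\langle\mathbf r,\mathbf z_j\rangle=\|\mathbf z_j\|^2+\varepsilon\langle\mathbf g_j,\mathbf z_j\rangle\ge(1-a_j)\|\mathbf z_j\|^2,$$

so $\|\mathbf z_j\|\le\|\mathbf r\|/(1-a_j)$. Finally $\varepsilon\|\mathbf g_j\|^2=\langle\mathbf g_j,\mathbf r\rangle-\langle\mathbf g_j,\mathbf z_j\rangle$. Multiplying by $\tau$, summing and using (14), we find

$$\tau\varepsilon\sum_j\|\mathbf g_j\|^2\le\langle\mathbf y-\mathbf r,\mathbf r\rangle+\sum_ja_j\|\mathbf z_j\|^2\le C,$$

with $C$ independent of $\tau$. Thus

$$\|\mathbf f\|^2\le\frac{C}{1-\tau},\qquad \|\mathbf f-\Phi(\mathbf f)\|^2\le\frac{C(1-\tau)}{\tau}. \tag{15}$$

Schaefer's (1955) theorem states that a continuous map $\Psi$ of Euclidean space to itself has a fixed point if the solutions of $\mathbf f=\lambda\Psi(\mathbf f)$, $0\le\lambda\le1$, form a bounded set. By the first bound in (15), it applies to $\Psi=\tau\Phi$ for every $\tau\in(0,1)$. By the second bound, $\mathbf 0$ lies in the closure of the range of $I-\Phi$. This map is piecewise linear, so its range is a finite union of closed polyhedra. Hence $\mathbf 0$ is in the range. □

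**A.2. Proof of the result in Section 4.**

PROOF OF LEMMA 2. For $i\ne k$, (6) follows by conditioning on the first step. For $i=k$, it says that the mean return time to $i$ is $1/\pi_i$. In matrix form (6) reads $LH=\pi\mathbf 1^t-I$. Hence for $\xi,\xi'\in Z$,

$$LH\xi=-\xi,\qquad \xi'^tH\xi=-(H\xi)^tL(H\xi'). \tag{16}$$

We have $L\mathbf 1=L^t\mathbf 1=0$ and $g^tLg=\frac12\sum_{i,j}\pi_iP_{ij}(g_i-g_j)^2$. By irreducibility this is positive unless $g$ is constant.

By (16), $H\xi$ is not constant for nonzero $\xi\in Z$. It follows that $\xi^t\Omega\xi=2\xi^tH\xi<0$. It also follows that $H$ maps $Z$ onto a complement of the constants. So, by (16), the bilinear form of $H$ is symmetric on $Z$ iff $L$ is symmetric.

In that case $(H-H^t)\xi$ is constant for $\xi\in Z$, and so $L\Omega\xi=2LH\xi=-2\xi$. Thus $L\Omega+2I$ annihilates $Z$, and each of its rows is constant. By (5), its $i$th diagonal element is $2\kappa_i$. This proves the first identity in (7). Multiplying it on the left by $\mathbf 1^t$ gives the second. □

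**A.3. Proof of the result in Section 5.**

PROOF OF LEMMA 6.1. We perturb the usual contraction argument for repeated averaging. Put $\mu=\min b_k$ and $\nu=\mu^2/8$. The coefficients in (12) are $\beta_{jk}=(1-w_j)^{-1}w_k$ for $k\ne j$, and

$$\sum_{k\ne j}\beta_{jk}=1+\delta_j,\qquad \delta_j=(1-w_j)^{-1}\delta .$$

At $w=b$ the coefficients are real, at least $\mu$, and sum to 1; also $1-b_j\ge\mu$. By continuity we can choose $\varepsilon_0$ so that, for all $l\ne j$,

$$\sum_{k\ne j}|\beta_{jk}|\le1+\nu,\qquad \sum_{k\ne j}|\beta_{jk}-\mu1_{\{k=l\}}|\le1-\mu+\nu,\qquad |\delta_j|\le\frac{2|\delta|}{\mu}.$$

Put $\theta=4|\delta|/(\mu\nu)$, so that $|\delta_j|\le\nu\theta/2$. Reduce $\varepsilon_0$ until $\theta\le1/4$.

Write $B(c,\rho)$ for the closed ball with center $c$ and radius $\rho$. Suppose that at some moment all $x_k$ lie in $B(c,\rho)$, where $c\ne0$ and $\rho=\theta|c|$. This is true initially, with $c=1$. Consider the steps that follow, until every covariate has been visited. Let $l$ be the covariate whose first visit comes last, or one that is never visited if there is such a covariate. Using the present value of $x_l$, put

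$$c'=c+\mu(x_l-c).$$

We claim that until $l$ is visited, all $x_k$ stay in $B(c,(1+\mu/2)\rho)$. Suppose that this holds before an update of $j\ne l$. The new value satisfies

$$x_j-c'=\sum_{k\ne j}(\beta_{jk}-\mu1_{\{k=l\}})(x_k-c)+\delta_jc .$$

Therefore

$$|x_j-c'|\le\big[(1-\mu+\nu)(1+\mu/2)+\nu/2\big]\rho\le(1-\mu/2)\rho .$$

Since $|c'-c|\le\mu\rho$, the claim follows by induction.

When $l$ is visited, every other component has been updated and so lies in $B(c',(1-\mu/2)\rho)$. As $|c'|\le2|c|$, the new $x_l$ satisfies

$$|x_l-c'|\le(1+\nu)(1-\mu/2)\rho+\nu\rho\le(1-\mu/4)\rho .$$

Also $|c'|\ge(1-\mu\theta)|c|\ge(1-\mu/4)|c|$. So all $x_k$ now lie in $B(c',\theta|c'|)$ with $c'\ne0$, and the argument can be repeated.

At every moment, then, all $x_k$ lie within $\frac32\theta|c|$ of some $c\ne0$. Hence $|x_l|\ge\frac58|c|>0$ and $|x_k-x_l|\le3\theta|c|\le5\theta|x_l|$. This is the assertion, with $C=20/(\mu\nu)$. □
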